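# Separating Topic from Style: A Probabilistic Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the corpus model of Papadimitriou, Raghavan, Tamaki and Vempala, a document mixes several topics, and its words are then altered by a mixture of authorship styles. Their analysis of latent semantic indexing (LSI) assumes one topic per document and no style. We remove both assumptions. Under nondegeneracy conditions, a polynomial-time spectral algorithm learns from unlabeled documents an index that depends on a document's topics and not on its style. It needs no anchor words, no parametric prior, and no independence between topic and style. It reads four terms per document, and we prove that three are not enough for any method. When the vocabulary is projected to $n\le ks$ terms, for $k$ topics and $s$ styles, we show that the document length needed to identify the model is $\Theta(ks/n)$, as long as $n\ge 24\max(k,s)$.

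## 1 Introduction

A retrieval system should recognize that two documents discuss the same subject even when their authors choose different words. This was the motivation for latent semantic indexing [8]. To analyze it, Papadimitriou, Raghavan, Tamaki and Vempala [17] introduced a model with two ingredients. A *topic* is a distribution on terms, and a *style* is a stochastic matrix that rewrites terms. They proved that LSI groups documents by topic when each document has one topic, the topics have nearly disjoint vocabularies, and there are no styles. They asked for the first and last assumptions to be removed.

Mixed topics have since been studied extensively. Style poses a different difficulty. With $k$ topics and $s$ styles, the documents typically span $ks$ dimensions, and LSI retains them all. Two accounts of one subject, written in different styles, may be orthogonal in this space. The index we want consists of $k$ particular linear functions on it, and singular values do not say which.

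### Style and LSI

Consider two topics, motoring and medicine, each written in a plain or a formal style. If a document may blend both the topics and the styles, its term probabilities satisfy

$$p_{\rm car}\,p_{\rm physician}=p_{\rm automobile}\,p_{\rm doctor}.$$

This holds however strongly subject and style are correlated across the corpus. The mean square of the difference between the two sides is a statistic of four terms, so the identity can be discovered from very short documents. In general there are many such identities, and an unknown linear map obscures them. We show that they determine the division into topic and style, and that this division can be computed efficiently and stably.

Section 3 describes the model. In Section 4 we give the algorithm (Theorem 1). It allows each document to involve only a few related topics, and it does not require every topic to appear in every style. We then construct two models with identical three-term statistics, in which the same two documents are on identical topics in one model and on orthogonal topics in the other (Theorem 2). Hence neither LSI nor a third-order tensor method can solve the problem in general. In Section 5 we determine, up to a constant factor, the cost of first projecting the vocabulary at random (Theorem 3).

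Earlier guarantees for topic models do not address this division. Azar et al. [4] extend the analysis of LSI to mixed documents. The algorithms of [2, 3] recover topics under a Dirichlet prior or with anchor words. Li et al. [14] learn an arbitrary mixing distribution, from a number of documents exponential in the dimension. Where these results apply to a corpus with styles, they treat it as having $ks$ unrelated topics.

Tenenbaum and Freeman [18] fit bilinear models of content and style to labeled examples. Without supervision, separating latent factors is impossible in general [15]. Known identifiability theorems use paired observations [13], orthogonality of content and style variations [19], independent supports and a full-rank polynomial decoder [1], or interactions of higher order within factors than between them [5]. They concern exact solutions of population problems and give no polynomial-time algorithm. We know of no earlier efficient algorithm that provably removes style in the model of [17].

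Several of our tools have precedents. Fitting polynomials that vanish on the data is the basis of generalized PCA [21]. The linear symmetries of the set of rank-one matrices are classical [16]. Recovering hidden coordinates from infinitesimal symmetries is the Lie algebra method. It was used for surfaces, including products of two lines, by de Graaf, Pílniková and Schicho [10], and for polynomials by Kayal [11]. Cahill, Mixon and Parshall [6] estimate such symmetries from data. In our setting no point of the underlying set is observed, and that set may be a union of small pieces with few symmetries.

## 2 Background

Unmarked norms are Euclidean for vectors and Frobenius for matrices and tensors. The spectral norm is $\|\cdot\|_2$. The all-ones vector is $\mathbf 1$, and $u*u'$ is the entrywise product. We use two standard results.

*Matrix Bernstein inequality* [20]. Let $Y$ be a random $n\times n$ matrix with $\|Y\|_2\le a$ and $\|\mathbf EYY^T\|_2,\|\mathbf EY^TY\|_2\le b$. The average $\bar Y$ of $m$ independent copies satisfies
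$$\Pr[\|\bar Y-\mathbf EY\|_2\ge t]\le 2n\exp\big(-mt^2/(2b+4at/3)\big).$$

*Davis–Kahan theorem* [7]. Let $C\succeq0$ have rank $r$ and nonzero eigenvalues at least $g$. Let $\hat C$ be symmetric with $\|\hat C-C\|_2\le\eta<g/2$. Then exactly $r$ eigenvalues of $\hat C$ exceed $g/2$. The projector onto their eigenvectors is within $\eta/(g-\eta)$, in spectral norm, of the projector onto the range of $C$.

## 3 The corpus model with styles

There are $n$ terms, $k\ge2$ topics $T_i$, and $s\ge2$ styles $S_j$. For each document, a distribution $D$ supplies probability vectors $\alpha\in\mathbb R^k$ and $\beta\in\mathbb R^s$, and a length. The terms of the document are drawn independently from $p=(\sum_i\alpha_iT_i)(\sum_j\beta_jS_j)$. This is the full model of [17].

Let $Z$ be the set of pairs $(i,j)$ with $\Pr[\alpha_i\beta_j>0]>0$, and let $r=|Z|\le ks$. We regard $x=\alpha\otimes\beta$ as a vector in $\mathbb R^Z$. Then
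$$p=Mx,$$
where the columns of $M$ are the distributions $T_iS_j$. If $n\ge k$, any choice of distributions as columns is possible: let $T_i$ be concentrated on term $i$, and prescribe row $i$ of each $S_j$. So we may specify a model by $(M,D)$.

Let $U\subseteq\mathbb R^Z$ be the space of *additive* vectors, $u_{ij}=f_i+g_j$. Let $U_T$ and $U_S$ be its subspaces of vectors $u_{ij}=f_i$ and $u_{ij}=g_j$, respectively. For $u\in U_T$ we have $u\cdot x=f\cdot\alpha$, so $U_T$ is the index we seek.

A *square* $\sigma$ is a pair of topics $i<i'$ together with a pair of styles $j<j'$ such that $\Pr[\alpha_i\alpha_{i'}\beta_j\beta_{j'}>0]>0$. Put
$$\partial_\sigma u=u_{ij}-u_{ij'}-u_{i'j}+u_{i'j'}.$$
Call a monomial $\alpha_i\alpha_{i'}\beta_j\beta_{j'}$, with repeated indices allowed, *active* if it is not almost surely zero. For $0<\gamma\le1$, the model is *$\gamma$-regular* if the following conditions hold.

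**(R1) Independence.** $\|Mv\|_1\ge\gamma\|v\|_1$ for all $v\in\mathbb R^Z$.

**(R2) Spread.** A linear combination of the active monomials with coefficient vector $c$ has second moment at least $\gamma\|c\|^2$.

**(R3) Connectivity.** The topic pairs of the squares form a connected graph on all $k$ topics, and likewise for the styles. Any two squares are joined by a chain of squares in which neighbors share their topic pair or their style pair. Finally, $\operatorname{dist}(u,U)\le\gamma^{-1}\max_\sigma|\partial_\sigma u|$ for all $u\in\mathbb R^Z$.

Condition (R1) is the independence condition of Kleinberg and Sandler [12]. Columns that are $\epsilon$-separable in the sense of [17] satisfy it with $\gamma=1-2\epsilon$.

Here is a broad class satisfying (R2) and (R3). Fix any connected graph of related topics and any connected graph of related styles. With probability $\omega$, choose a uniformly random edge of each graph and uniformly random weights on each edge, all independently. With the remaining probability, let $(\alpha,\beta)$ be arbitrary, subject to their supports being cliques. Every active monomial lies in a square, and the nine monomials of a square are linearly independent. Also, $u_{ij}-u_{i1}-u_{1j}+u_{11}$ is a signed sum of at most $ks$ quantities $\partial_\sigma u$. Hence both conditions hold with $\gamma=\Omega(\omega/(ks)^2)$.

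Some mixing of styles is necessary. Suppose the styles fall into two groups that never meet in a document. Then the topic labels can be permuted within one group, in both $M$ and $D$, without changing the corpus at any document length.

## 4 An analysis of four-term co-occurrence

Let $\Sigma=\mathbf E\alpha\alpha^T$. We aim to represent a document by $\Sigma^{-1/2}\alpha$, up to a common rotation. This is what LSI with normalized coordinates would produce from linearly independent topics, if there were neither style nor sampling noise. These vectors have length at least 1, because $\mathbf 1\cdot\alpha=\mathbf 1^T\Sigma\mathbf 1=1$. Small additive errors therefore give small errors in angle.

Throughout this section the model is $\gamma$-regular. We write $a\lesssim b$ for $a\le(r/\gamma)^Cb$ with an absolute constant $C$, and $O^*(b)$ for a quantity of norm $\lesssim b$. We need three lemmas, which are proved in the appendix. The first says that LSI supplies well-conditioned, though unknown, coordinates for $x$.

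**Lemma 1** *From two terms of each of $O(\gamma^{-6}n\log n)$ documents, a term-weighted rank-$r$ LSI computes vectors $\phi(w)\in\mathbb R^r$, one for each term, such that the following holds with probability at least $0.98$. There is a matrix $B$ with $\|B\|\lesssim1$ and $\|B^{-1}\|_2\le2/\gamma$ such that, for every probability vector $x$ on $Z$ and for $w\sim Mx$,*
$$\mathbf E\phi(w)=Bx,\qquad \mathbf E\phi(w)\phi(w)^T\preceq(2/\gamma)I.$$

Let $\mathcal N$ be the space of symmetric matrices $Q$ with $x^TQx=0$ almost surely, and let $\Pi$ be the orthogonal projector onto it. By (R2), $Q\in\mathcal N$ exactly when every active monomial has coefficient zero in $x^TQx$. For an $r\times r$ matrix $X$, let $\Delta(X)$ be the linear map
$$Q\ \mapsto\ (I-\Pi)\big((\Pi Q)X+X^T(\Pi Q)\big).$$
Thus $\Delta(X)=0$ says that $X$ is an infinitesimal symmetry of the quadratic identities. Such symmetries reveal the space $U$, and also its multiplication modulo $U$.

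**Lemma 2**

*(a) If $u\in U$ and $X=\operatorname{diag}(u)$, then $\Delta(X)=0$ and $X^T\mathbf 1=u$.*

*(b) If $\|\Delta(X)\|\le\zeta$, then $\operatorname{dist}(X^T\mathbf 1,U)\lesssim\zeta$.*

*(c) If also $\|X^T\mathbf 1-u'\|\le\zeta$ with $u'\in U$, then $\operatorname{dist}(X^Tu-u*u',U)\lesssim\zeta\|u\|$ for all $u\in U$.*

The algorithm works in the coordinates $y=Bx$. In these, a linear function $u$, a matrix $X$ and a quadratic form $Q$ become $B^{-T}u$, $BXB^{-1}$ and $B^{-T}QB^{-1}$. Norms and distances change by factors $\lesssim1$, so Lemma 2 remains valid. For the rest of this section, all spaces and operations are carried over to these coordinates, and norms and projections are taken there. We write $e=B^{-T}\mathbf 1$.

By (R3), $U_T\cap U_S$ is spanned by $e$. Hence $U_0=U\cap e^\perp$ is the direct sum of $U_T\cap e^\perp$ and $U_S\cap e^\perp$. Let $J_0$ be the operator on $U_0$ that equals $+1$ on the first summand and $-1$ on the second. Let $P(u,u')$ be the projection of $u*u'$ onto $U^\perp$. For an operator $J$ on $U_0$, define the bilinear map
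$$\Gamma(J)(u,u')=P(Ju,u')+P(u,Ju').$$

**Lemma 3** *We have $\Gamma(J_0)=0$ and $\|J_0\|\lesssim1$. Every $J$ is within $O^*(\|\Gamma(J)\|)$ of a multiple of $J_0$.*

The algorithm uses an accuracy parameter $\eta$. Hats denote quantities computed from estimates.

1. Compute $\phi$ as in Lemma 1.
2. On fresh documents, estimate $C_t=\mathbf Ey^{\otimes t}$ for $t=1,2,4$ by symmetrized averages of $\phi(w_1)\otimes\cdots\otimes\phi(w_t)$. Put $\hat e=\hat C_2^{-1}\hat C_1$. View $\hat C_4$ as an operator on symmetric matrices, and let $\hat\Pi$ project onto its eigenvectors with eigenvalue at most $\gamma^5/32$.
3. Form the quadratic form
$$q(u)=\min_X\ \|\hat\Delta(X)\|^2+\|X^T\hat e-u\|^2+\eta^2\|X\|^2 .$$
The minimizer $X_u$ is linear in $u$. Let $\hat U$ be spanned by the lowest $k+s-1$ eigenvectors of $q$, and put $\hat U_0=\hat U\cap\hat e^\perp$.
4. Let $\hat P(u,u')$ be the projection of $X_{u'}^Tu$ onto $\hat U^\perp$. Find the unit-norm operator $\hat J$ on $\hat U_0$ that minimizes $\|\hat\Gamma(J)\|$. Rescale it so that $\operatorname{tr}\hat J^2=k+s-2$ and $\operatorname{tr}\hat J$ has the sign of $k-s$.
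5. Let the columns of $\hat W$ be $\hat e/\|\hat e\|$ and the top $k-1$ left singular vectors of $(I+\hat J)/2$. Output
$$\psi(w)=(\hat W^T\hat C_2\hat W)^{-1/2}\hat W^T\phi(w).$$

A document or query is indexed by the average of $\psi$ over its terms. If $k=s$, the model is symmetric in topic and style. We then try both signs in Step 4, and one of the two outputs has the property below.

**Theorem 1** *Let the corpus model be $\gamma$-regular, with documents of at least four terms, and let $0<\epsilon\le1$. Given $k,s,r,\gamma,\epsilon$ and the first four terms of*
$$O(\gamma^{-6}n\log n)+(r/\gamma)^{O(1)}/\epsilon^2$$
*documents, the algorithm runs in polynomial time. With probability at least $0.9$, there is an orthogonal matrix $R$ such that, for all $\alpha,\beta$ with $\alpha\otimes\beta$ supported in $Z$,*
$$\Big\|\sum_wp_w\psi(w)-R\,\Sigma^{-1/2}\alpha\Big\|\le\epsilon .$$
*The index of a new document with these weights and $\ell$ terms has mean squared distance at most $\epsilon^2+16k/(\gamma^4\ell)$ from $R\,\Sigma^{-1/2}\alpha$.*

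The target does not depend on the style $\beta$, and the error does not depend on the vocabulary size.

*Proof.* Take $\eta=\epsilon(\gamma/r)^{C'}$ for a sufficiently large constant $C'$, and condition on the event of Lemma 1.

*Step 2.* The tensors being averaged are unbiased and have mean squared norm at most $(2r/\gamma)^4$. By Markov's inequality, the stated number of documents makes all three errors at most $\eta$ with probability at least $0.99$.

The polynomial $(v\cdot x)(\mathbf 1\cdot x)$ has coefficient $v_z$ on the active monomial $x_z^2$. Since $\mathbf 1\cdot x=1$, condition (R2) gives
$$\mathbf Exx^T\succeq\gamma I.\tag{1}$$
Thus $C_2\succeq(\gamma^3/4)I$. Since $C_2e=C_1$, we get $\hat e=e+O^*(\eta)$.

The coefficients of distinct monomials in $x^TQx$ are sums over disjoint sets of entries of $Q$. Hence (R2) gives $\mathbf E(x^TQx)^2\ge\gamma\operatorname{dist}(Q,\mathcal N)^2$ in the original coordinates. In the coordinates $y$, it follows that $C_4$ has kernel $\mathcal N$ and nonzero eigenvalues at least $\gamma^5/16$. By Davis–Kahan, $\hat\Pi=\Pi+O^*(\eta)$. Therefore $\hat\Delta(X)=\Delta(X)+O^*(\eta\|X\|)$.

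*Step 3.* Write $\rho=\sqrt{q(u)}$. The three summands of $q$, together with the estimates just proved, give
$$\|X_u\|\le\rho/\eta,\qquad\|\Delta(X_u)\|\lesssim\rho,\qquad\|X_u^Te-u\|\lesssim\rho.\tag{2}$$
By Lemma 2(b), $\operatorname{dist}(u,U)\lesssim\rho$.

On the other hand, Lemma 2(a) gives $q(u)\lesssim\eta^2\|u\|^2$ on $U$, which has dimension $k+s-1$. By the minimax characterization of eigenvalues, the same bound holds on $\hat U$. So every unit vector of $\hat U$ is within $O^*(\eta)$ of $U$. The dimensions agree, so the two projectors differ by $O^*(\eta)$.

The same follows for $\hat U_0$ and $U_0$, since $e\in U$ and $1/\|e\|\lesssim1$. We identify these two spaces by an isometry that moves unit vectors by $O^*(\eta)$.

*Step 4.* For a unit vector $u'\in\hat U_0$, the bounds (2) give $\|X_{u'}\|\lesssim1$, and they give the hypotheses of Lemma 2(c) with $\zeta\lesssim\eta$. Therefore $\hat P=P+O^*(\eta)$, and $\hat\Gamma=\Gamma+O^*(\eta)$.

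Since $\Gamma(J_0)=0$, the unit minimizer satisfies $\|\Gamma(\hat J)\|\lesssim\eta$. By Lemma 3 it equals $cJ_0+O^*(\eta)$, where $|c|$ and $1/|c|$ are both $\lesssim1$. Now $\operatorname{tr}J_0^2=k+s-2$ and $\operatorname{tr}J_0=k-s$. So after rescaling, $\hat J=J_0+O^*(\eta)$.

*Step 5.* The operator $(I+J_0)/2$ is idempotent with range $U_T\cap e^\perp$, so its nonzero singular values are at least 1. Consequently $\hat W=W+O^*(\eta)$ for some orthonormal basis $W$ of $U_T$.

By the definition of $U_T$, we have $W^Ty=A\alpha$ for an invertible matrix $A$, and so $W^TC_2W=A\Sigma A^T$. The eigenvalues of this matrix are at least $\gamma^3/4$. Hence
$$\sum_wp_w\psi(w)=(A\Sigma A^T)^{-1/2}A\alpha+O^*(\eta).$$
The matrix $R=(A\Sigma A^T)^{-1/2}A\Sigma^{1/2}$ is orthogonal, which proves the first claim. For the second, $\hat C_2\succeq(\gamma^3/8)I$ and Lemma 1 give $\mathbf E\|\psi(w)\|^2\le16k/\gamma^4$, and the $\ell$ terms are independent.

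Every step is a least-squares or singular-vector computation of polynomial size, and inverse-polynomial precision suffices. □

### Three terms are not enough

For documents of a fixed length, the LSI space of a large corpus of term counts is determined by the joint law of two terms. The tensor method of [2] uses three. The next theorem applies to every method based on such statistics, even with unlimited data and time.

**Theorem 2** *For all $k,s\ge2$ there are two regular models on $ks$ terms, with the same $D$ and with $\alpha$ independent of $\beta$, in which the first three terms of a document have the same law. Moreover, there are term distributions $p,p'$, possible in both models, whose vectors $\Sigma^{-1/2}\alpha$ are equal in the first model and orthogonal in the second.*

*Proof.* For small $\rho>0$, put $a_i=(1-\rho)e_i+\rho\mathbf 1/k$. We claim that some positive density on the simplex has the same moments, up to order three, as the uniform distribution on $a_1,\dots,a_k$.

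The moment vectors of positive densities form a convex set that is dense in the set of all moment vectors, and so contains its relative interior. If the claim failed, a supporting hyperplane would give a nonzero cubic $f$, nonnegative on the simplex, with every $f(a_i)=0$.

Write $f$ as a cubic form in the barycentric coordinates $t_1,\dots,t_k$ relative to the $a_i$. Each $a_i$ is an interior minimum, so the coefficients of $t_i^3$ and $t_i^2t_j$ vanish. Then the midpoint of $a_i$ and $a_j$ is also an interior zero. Differentiating there in the direction of $a_l$ shows that the coefficient of $t_it_jt_l$ vanishes. Hence $f=0$, which proves the claim.

Define points $b_j$ and a density for the styles in the same way, and let $D$ be the product of the two densities. Let $K$ have columns $a_i\otimes b_j$. Then
$$\mathbf Ex^{\otimes3}=\frac1{ks}\sum_z(Ke_z)^{\otimes3}.$$
Let $V$ be the permutation matrix that exchanges $(1,2)$ and $(2,2)$. This tensor is invariant under $KVK^{-1}$.

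Take any invertible $M$ with positive entries and column sums 1, and put $M'=MKVK^{-1}$. Its column sums are 1. Its entries are positive for small $\rho$, because $K\to I$. Both $(M,D)$ and $(M',D)$ are $\gamma$-regular for some $\gamma>0$, and they have the same three-term law $\mathbf Ep^{\otimes3}$. Finally, take
$$p=M(a_1\otimes b_1)=M'(a_1\otimes b_1),\qquad p'=M(a_1\otimes b_2)=M'(a_2\otimes b_2).$$
Since $\Sigma=\frac1k\sum_ia_ia_i^T$, the vectors $\Sigma^{-1/2}a_1$ and $\Sigma^{-1/2}a_2$ are orthogonal. □

## 5 Style under random projection

The second proposal of [17] is to project the corpus at random before running LSI. We ask how far one can project and still tell topic from style.

Pass every term through a random stochastic matrix into a vocabulary of $n$ terms. This gives another corpus model. If the original columns are independent and the random matrix has a density, then the new $M$ has a density among the $n\times ks$ matrices with column sums 1. So we study almost all such $M$. When $n<ks$, condition (R1) fails, and no nonconstant linear index is free of style. Longer documents nevertheless make up for the lost dimensions.

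Call $D$ *full* if it has a density on the product of the two simplices. By *recovering the model* we mean finding $M(A\otimes A')^{-1}$ for some invertible $A,A'$, up to exchanging the two factors if $k=s$. This amounts to finding $M$ up to the choice of coordinates for topics and for styles.

**Theorem 3** *Let $k\ge s$ and $n\ge24k$. For almost every $M$ the following hold.*

*(a) Let $d=\lceil24ks/n\rceil$. For every full $D$, the model can be recovered from the exact law of $4d$ terms by linear algebra on matrices of size $n^{O(d)}$. The procedure also gives rational functions of $p$ that equal $A\alpha$ and $A'\beta$ almost surely.*

*(b) Suppose that $n\le k\lfloor s/L\rfloor$, and that $D$ is full with density bounded away from zero on some open set. Then for every stochastic $M'$ sufficiently near $M$, there is a full $D'$ such that $(M',D')$ and $(M,D)$ have the same law of $L$ terms. In particular, the model cannot be recovered from this law.*

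*Hence for $24k\le n\le ks$ the least sufficient document length is $\Theta(ks/n)$.*

A *relation* of a matrix $M$ with $ks$ columns is a nonzero homogeneous polynomial $F$ with $F(M(a\otimes b))=0$ for all $a,b$. The proof shows that identification is impossible until relations appear, and that it becomes possible within a constant factor of that point. In part (a) we differentiate a relation with respect to the matrix. This device goes back to Kronecker; see [9].

*Proof of Theorem 3(a).* The given law determines $\mathbf EF(p)^2$ for all forms $F$ of degree at most $2d$. Since $D$ is full, the relations of these degrees are the nonzero elements of the kernels of known matrices.

Let $N=\lfloor(n-1)/2\rfloor\ge23n/48$. Let $M_1$ and $M_2$ consist of the first and second $N$ rows of $M$. Their entries are free parameters. Since $d\le s\le k$,
$$\frac{\binom{N+d-1}{d}}{\binom{k+d-1}{d}\binom{s+d-1}{d}}\ \ge\ d!\Big(\frac N{4ks}\Big)^d\ \ge\ \Big(\frac{dN}{11ks}\Big)^d>1 .$$
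The numerator is the dimension of the forms of degree $d$ in $N$ variables. The denominator is the dimension of the forms of bidegree $(d,d)$ in $(a,b)$. So every $N\times ks$ matrix has a relation of degree $d$.

Outside a null set of matrices, the substitution map $F\mapsto F(M_1(a\otimes b))$ has its maximum rank in every degree up to $d$. Assume this for $M_1$ and $M_2$, and let $t\le d$ be the least degree in which the map has a kernel.

Choose a relation $F$ of $M_1$ of degree $t$, and a nonzero partial derivative $G_1=\partial F/\partial p_w$. Make both choices by a rule that depends only on the space of relations: say, the first element of its reduced echelon basis, and the first nonzero derivative. By the minimality of $t$, the polynomial $g_1(a,b)=G_1(M_1(a\otimes b))$ is nonzero.

The rank of the substitution map is locally constant, so $F$ extends to a differentiable family of relations of nearby matrices. Differentiate the identity $F(M_1x)=0$ with respect to entry $(w,z)$ of $M_1$. We obtain
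$$G_1(M_1x)\,x_z=H_z(M_1x)\qquad\text{for all }x=a\otimes b,\tag{3}$$
where $H_z$ is a form of degree $t$. Define $G_2$ and $g_2$ from $M_2$ in the same way.

We claim that $g_1$ and $g_2$ are coprime for almost every $M$. Replacing $M_2$ by $M_2(Y\otimes Y')$, with $Y,Y'$ invertible, leaves its relations unchanged and replaces $g_2$ by $g_2(Ya,Y'b)$. Each irreducible complex factor of $g_1$ vanishes at some point $(a_0,b_0)$ with $a_0\ne0$ and $b_0\ne0$, because $k,s\ge2$. This factor can divide the new $g_2$ only if $g_2(Ya_0,Y'b_0)=0$. That is a nontrivial polynomial equation in $(Y,Y')$, so it holds only on a null set. For fixed $Y,Y'$, the replacement is an invertible linear map of $M_2$. The claim now follows from Fubini's theorem.

Next solve the linear system
$$H(p)\,G_2(p)=H'(p)\,G_1(p)\quad\text{almost surely}$$
for forms $H,H'$ of degree $t$. By coprimality, every solution has $H(Mx)$ equal to $g_1$ times a bilinear form in $(a,b)$. By (3) and its analogue for $M_2$, every bilinear form occurs. A basis of the solutions $H$, modulo relations, therefore gives a vector of known polynomials
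$$y(p)=G_1(p)\,Bx,$$
where $B$ is an unknown invertible $ks\times ks$ matrix.

Expanding the solution $G_1(p)\sum_wp_w$ in this basis gives $e=B^{-T}\mathbf 1$. Since $G_1(p)\ne0$ almost surely, $y(p)$ and $Bx$ satisfy the same quadratic identities. We can read these off from the relations of degree $2t$. Thus we know $\mathcal N$ and $e$ exactly.

Lemmas 2 and 3 use only (R2) and (R3), which hold for a full $D$ with some $\gamma>0$. Applied with zero error, they give first $U=\{X^Te:\Delta(X)=0\}$, then $P$, and then $J_0$. So we obtain $U_T$ and $U_S$. Applying bases of these spaces to $y(p)$ gives polynomials
$$\Psi_T(p)=G_1(p)A\alpha,\qquad\Psi_S(p)=G_1(p)A'\beta .$$
Division by $G_1$ gives the required rational functions. Finally, $M(A\otimes A')^{-1}$ is the unique solution $\tilde M$ of the almost sure identity $\tilde M(\Psi_T\otimes\Psi_S)=G_1^2\,(\sum_wp_w)\,p$, which has degree $2t$. □

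*Proof of Theorem 3(b).* We first show that almost every $M$ has no relation of degree $L$. Put $c=\lfloor s/L\rfloor$. Choose vectors $v_{il}\in\mathbb R^s$, for $i\le k$ and $l\le c$, any $s$ of which are independent. Consider the $kc$ bilinear forms $a_i\,(v_{il}\cdot b)$.

Group their products of degree $L$ by the monomial in $a$ that they contain. Within a group, the remaining factors are distinct monomials in at most $Lc\le s$ independent linear forms in $b$. So all the products are linearly independent.

Keep $n$ of the bilinear forms. Change variables so that the first is $(\sum a_i)(\sum b_j)$, and then subtract the other $n-1$ forms from it. This gives a real matrix with column sums 1 and no relation of degree $L$. Having such a relation is a determinantal condition, so almost every matrix with column sums 1 has none.

For such an $M$, let $f_1,f_2,\dots$ be the monomials of degree $L$ in $M(\alpha\otimes\beta)$. Let $f'_1,f'_2,\dots$ be those for $M'$. Let $\Omega$ be an open set on which the density is bounded away from zero. The Gram matrix of the $f'_l$ on $\Omega$ is invertible at $M'=M$ and is continuous in $M'$. We can therefore add a function $1_\Omega\sum_l\lambda_lf'_l$ to the density so that the resulting measure $D'$ satisfies
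$$\int f'_l\,dD'=\int f_l\,dD\qquad\text{for every }l.$$
Here $\lambda\to0$ as $M'\to M$, so $D'$ is nonnegative for $M'$ near $M$. It has mass 1 because $(\sum_wp_w)^L=1$ in both models. The two laws of $L$ terms then agree.

The matrices $M'$ fill an open set of dimension $(n-1)ks$. Changes of coordinates account for at most $k^2+s^2$ dimensions, which is fewer. So the model cannot be recovered.

For the last assertion of the theorem, take $L=\lfloor s/\lceil n/k\rceil\rfloor$. The least sufficient length then lies between $ks/(n+k)$ and $100ks/n$. □

## 6 Conclusion and further work

In the model of [17], an index that ignores style can be learned from the corpus alone. LSI finds the space in which the documents lie. The quadratic identities that they satisfy then divide this space into topic and style. Four terms per document reveal these identities, and three need not.

Several questions remain. We have not optimized the polynomial in Theorem 1 or tested the algorithm on text. Theorem 3(a) starts from exact probabilities, and we have not bounded the number of documents needed to estimate them well enough. It would also be interesting to handle styles composed of many separate choices, such as dialect, register and period, in time polynomial in the number of choices.

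## 7 Appendix: Proofs of Lemmas

*Proof of Lemma 1.* Let $\mu=\mathbf Ep$. By (R2), $\mathbf Ex_z\ge\mathbf Ex_z^4\ge\gamma$. Hence $M_{wz}\le\mu_w/\gamma$ for all $w,z$.

Let $\nu_w$ be $1/n$ plus the empirical frequency of $w$ among the first terms of $O(n\log n)$ documents. Then $\sum_w\nu_w=2$. With probability at least $0.99$, we have $\nu_w\ge\mu_w/2$ for all $w$. This is immediate when $\mu_w\le2/n$, and otherwise it follows from the Chernoff bound.

Put $f(w)=e_w/\sqrt{\nu_w}$ and $\tilde M=\operatorname{diag}(\nu)^{-1/2}M$. For $w\sim p=Mx$,
$$\mathbf Ef(w)=\tilde Mx,\qquad\mathbf Ef(w)f(w)^T=\operatorname{diag}(p_w/\nu_w)\preceq(2/\gamma)I.\tag{4}$$
By Cauchy–Schwarz and (R1),
$$\|\tilde Mv\|\ge\|Mv\|_1/\sqrt2\ge\gamma\|v\|/\sqrt2.$$

For the first two terms of a fresh document, let $Y=f(w_1)f(w_2)^T$. Then $\mathbf EY=\tilde M(\mathbf Exx^T)\tilde M^T$. By (1), which uses only (R2), this matrix has the same range as $\tilde M$ and nonzero eigenvalues at least $\gamma^3/2$.

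We have $\|Y\|_2\le n$, and both $\mathbf EYY^T$ and $\mathbf EY^TY$ are at most $2nI$. By the Bernstein inequality, the symmetrized average over $O(\gamma^{-6}n\log n)$ documents has spectral error at most $\gamma^3/20$, with probability at least $0.99$.

Let $V$ hold the top $r$ eigenvectors of this average. Put $\phi=V^Tf$ and $B=V^T\tilde M$. By Davis–Kahan, the projectors onto the ranges of $V$ and $\tilde M$ differ by at most $1/9$. So $\|Bv\|\ge\gamma\|v\|/2$. The other assertions follow from (4), which also bounds the norm of each column of $B$ by $\sqrt{2/\gamma}$. ■

For the remaining proofs, let $\sigma$ be a square and let $u_{ij}=f_i+g_j$ be additive. Write $h_\sigma(u)=f_i-f_{i'}$ and $v_\sigma(u)=g_j-g_{j'}$. For $u,u'\in U$, direct expansion gives
$$\partial_\sigma(u*u')=h_\sigma(u)v_\sigma(u')+h_\sigma(u')v_\sigma(u).\tag{5}$$
Summing along paths in the two connected graphs of (R3) gives
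$$\operatorname{dist}(u,\mathbb R\mathbf 1)\lesssim\max_\sigma\big(|h_\sigma(u)|+|v_\sigma(u)|\big)\qquad(u\in U).\tag{6}$$
It also shows that $f$ and $g$ can be chosen with norms $\lesssim\|u\|$.

*Proof of Lemma 2.* We work in the original coordinates.

For (a), entry $(z,z')$ of $QX+X^TQ$ is $(u_z+u_{z'})Q_{zz'}$. Since $u$ is additive, the factor $u_z+u_{z'}$ depends only on the monomial $x_zx_{z'}$. Each monomial's coefficient is therefore multiplied by a constant, and $\mathcal N$ is preserved.

For (b) and (c), fix a square. Let $E\subseteq\mathbb R^k$ and $E'\subseteq\mathbb R^s$ be its two coordinate planes, with inclusion maps $\iota$ and $\iota'$. Extend vectors on $Z$ by zeros to $\mathbb R^k\otimes\mathbb R^s$. Let $x=a\otimes b$, where
$$a\in\{e_i,\,e_{i'},\,e_i+e_{i'}\},\qquad b\in\{e_j,\,e_{j'},\,e_j+e_{j'}\}.$$
All monomials of the square are active, so every form in $\mathcal N$ vanishes at $x$. Every $2\times2$ minor of a $k\times s$ matrix restricts to a form $Q\in\mathcal N$. By hypothesis, $QX+X^TQ$ is within $O^*(\zeta)$ of $\mathcal N$. Hence $x^TQXx=O^*(\zeta)$.

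Now $2(a\otimes b)^TQ(a'\otimes b')$ is the entry of $(a\wedge a')\otimes(b\wedge b')$ indexed by the rows and columns of the minor. For $A:E\to\mathbb R^k$, let $\Lambda(A)$ list $a\wedge Aa$ for the three vectors $a$ above. Define $\Lambda'$ similarly. The estimates just obtained say that
$$(\Lambda\otimes\Lambda')\big(X|_{E\otimes E'}\big)=O^*(\zeta).$$

The first two components of $\Lambda(A)$ list the off-diagonal entries of $A$, and the third then controls $A_{ii}-A_{i'i'}$. So the kernel of $\Lambda$ is spanned by $\iota$, and its nonzero singular values are bounded below by an absolute constant. The same holds for $\Lambda'$. Singular values multiply under tensor products. Therefore, for some $A$ and $A'$,
$$X|_{E\otimes E'}=A\otimes\iota'+\iota\otimes A'+O^*(\zeta).\tag{7}$$

Put $\delta=e_i-e_{i'}$ and $\delta'=e_j-e_{j'}$, and let $\lambda=\mathbf 1\cdot A\delta$ and $\lambda'=\mathbf 1\cdot A'\delta'$. The entries of $\delta$ and of $\delta'$ sum to zero. Applying (7) to $\delta\otimes\delta'$ therefore gives, for every $u\in U$,
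$$\partial_\sigma(X^Tu)=\lambda\,v_\sigma(u)+\lambda'h_\sigma(u)+O^*(\zeta\|u\|).\tag{8}$$
For $u=\mathbf 1$ the right side is $O^*(\zeta)$, and (R3) gives (b).

For (c), apply (7) to $\delta\otimes e_j$ and to $e_i\otimes\delta'$, and sum the entries of each result. Since $X^T\mathbf 1$ is within $\zeta$ of $u'$, we get
$$\lambda=h_\sigma(u')+O^*(\zeta),\qquad\lambda'=v_\sigma(u')+O^*(\zeta).$$
By (5) and (8), $\partial_\sigma(X^Tu-u*u')=O^*(\zeta\|u\|)$ for every square. Now apply (R3). ■

*Proof of Lemma 3.* Decompose $u=u_T+u_S$ and $u'=u'_T+u'_S$ according to the two summands of $U_0$. Then
$$(J_0u)*u'+u*(J_0u')=2u_T*u'_T-2u_S*u'_S\in U,$$
so $\Gamma(J_0)=0$. We also have $h_\sigma J_0=h_\sigma$ and $v_\sigma J_0=-v_\sigma$. The norm of a vector in $U_0$ is its distance from $\mathbb Re$, so (6) gives $\|J_0\|\lesssim1$.

Let $\zeta=\|\Gamma(J)\|$. Fix a square and drop its subscript. Since $\partial$ vanishes on $U$, identity (5) gives
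$$h(Ju)v(u')+h(u')v(Ju)+h(u)v(Ju')+h(Ju')v(u)=O^*(\zeta\|u\|\|u'\|).\tag{9}$$
Let $a,b\in U_0$ be the projections onto $e^\perp$ of the indicators of topic $i$ and of style $j$. Their norms are $\lesssim1$. They satisfy $h(a)=v(b)=1$ and $v(a)=h(b)=0$.

In (9), first take $u=u'=a$, and then $u=u'=b$. This shows that $v(Ja)$ and $h(Jb)$ are $O^*(\zeta)$. Next take $u'=b$, and put $c_\sigma=-v(Jb)$. We get
$$h(Ju)=c_\sigma h(u)+O^*(\zeta\|u\|).$$
In particular, $h(Ja)=c_\sigma+O^*(\zeta)$. Taking $u'=a$ now gives
$$v(Ju)=-c_\sigma v(u)+O^*(\zeta\|u\|).$$

Two squares that share a topic pair have the same $h$, and two that share a style pair have the same $v$. In either case their constants differ by $O^*(\zeta)$. There are at most $r^2$ squares, so by (R3) all the $c_\sigma$ are within $O^*(\zeta)$ of one number $c$. Thus every $h_\sigma$ and every $v_\sigma$ is $O^*(\zeta\|u\|)$ on $(J-cJ_0)u$. By (6), $J-cJ_0=O^*(\zeta)$. ■
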